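\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Range}{\mathrm{Range}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{A Short Proof that Laman Graphs are Generically Bearing Rigid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Zhao, Sun, Zelazo, Trinh, and Ahn that every Laman graph is generically bearing rigid in $\R^d$ for every $d\ge2$. We write the bearing constraints so that they are skew-symmetric in the positions and the velocities of the nodes. A one-line identity then shows that, at a generic configuration, a nonempty edge set either is bearing rigid on its own vertices or splits into two parts whose ranks add. The theorem follows by counting edges. The proof uses elementary linear algebra and needs no Henneberg construction, tree decomposition, matroid theory, or distance rigidity. It also recovers the known formula for the generic rank of the bearing constraints of any graph.
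\end{abstract}

\section{Introduction}

A network is a graph whose vertices are placed at distinct points of $\R^d$. It is bearing rigid when the directions of its edges fix its shape up to translation and scaling, a property that underlies bearing-based formation control and localization \cite{ZZ}. Zhao, Sun, Zelazo, Trinh, and Ahn \cite[Thm~1]{ZSZTA} proved that, for every $d\ge2$, a network on a Laman graph is bearing rigid for almost all configurations. Their proof builds the graph by the Henneberg construction and follows the rank of the bearing Laplacian through both of its operations.

Two other routes to this theorem are known. The first, outlined in \cite[Rem~1]{ZSZTA}, lifts a planar network to $\R^d$. It leaves the difficulty in the theorem of Pollaczek-Geiringer and Laman on planar distance rigidity \cite{PG,Laman}, whose short proofs use either a Henneberg reduction or a decomposition into trees \cite[Sec~3.1]{CJJT}, \cite{Tay}. The second route is Whiteley's characterization of generic direction rigidity in $\R^d$ \cite[Thm~8.2.2]{Whiteley}. Tanigawa \cite[Sec~6]{Tanigawa}, following the planar method of Lov\'asz and Yemini \cite{LY}, derived it from Lov\'asz's theorem on generic hyperplane sections of a family of subspaces \cite{Lovasz}.

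The contribution of this paper is a proof that needs none of these tools. A motion that preserves the bearings stretches each edge by some factor. We show that, at a generic configuration, multiplying each edge constraint by its factor preserves the range of the constraint map. If the factors are not all equal, the range is therefore a direct sum, and the problem falls apart into two smaller ones. If they are equal for every motion, the network is rigid. The Laman condition enters only in a final count, and all dimensions are treated at once.

Some ingredients should be credited to earlier work. The rigid-or-split alternative is, as a statement, implicit in the rank formulas of \cite{LY,Tanigawa}. Skew-symmetric forms of the planar constraints appear in \cite{RW}. Lemma~\ref{lem_pencil} is a classical fact on matrix spaces of bounded rank \cite{Flanders}, and we include its proof. Its use here is similar in spirit to Connelly's result that a stress of a generic framework is a stress of every framework with the same edge lengths \cite{Connelly}. What is new, to our knowledge, is the derivation of the alternative from identity \eqref{eq_key} below, and the resulting proof of the theorem.

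\section{Preliminaries}

\subsection{Notations of Networks}

Throughout, $d\ge2$ and $\G=(\V,\E)$ is a simple undirected graph with $\V=\{1,\dots,n\}$ and at least one edge. For $F\subseteq\E$, let $\V(F)$ be the set of endpoints of the edges in $F$. Give each edge a fixed orientation. For $x=(x_1,\dots,x_n)\in\R^{dn}$ and $e=(i,j)\in\E$, write $x_e=x_j-x_i$. A \emph{network} is a pair $(\G,p)$ in which the configuration $p\in\R^{dn}$ consists of distinct points. The \emph{bearing} of $e$ is $g_e=p_e/\|p_e\|$.

\subsection{Bearing Constraints and Bearing Rigidity}

If the nodes move with velocities $x$, the derivative of $g_e$ is $P_ex_e/\|p_e\|$, where $P_e=I_d-g_eg_e^T$. It vanishes exactly when $x_e$ is a multiple of $p_e$. As in \cite{ZSZTA}, bearing rigidity means infinitesimal bearing rigidity, which thus reads as follows.

\begin{definition}[\textbf{Bearing Rigidity}]
A network $(\G,p)$ is bearing rigid if every $x$ with $x_e\in\R p_e$ for all $e\in\E$ has the form $x_i=\lambda p_i+c$, $i\in\V$, for some $\lambda\in\R$ and $c\in\R^d$.
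\end{definition}

The bearing Laplacian $\B$ satisfies $x^T\B x=\sum_{e\in\E}\|P_ex_e\|^2$, so this is the condition $\rank\B=dn-d-1$ used in \cite{ZSZTA}.

For $a,b\in\R^d$, put $a\wedge b=ab^T-ba^T$. This product is bilinear and skew-symmetric, and for $a\ne0$ it vanishes exactly when $b\in\R a$. For nonempty $F\subseteq\E$ and any $q\in\R^{dn}$, define a linear map $R_F(q)$ on $\R^{dn}$, with one output block per edge, by
\begin{align*}
R_F(q)\,x=(q_e\wedge x_e)_{e\in F}.
\end{align*}
For a network $(\G,p)$, call $x$ \emph{trivial on $F$} if there are $\lambda$ and $c$ with $x_i=\lambda p_i+c$ for all $i\in\V(F)$. Such vectors form a subspace of $\Null(R_F(p))$ of dimension $d+1+d(n-|\V(F)|)$. Hence
\begin{align}\label{eq_upper}
\rank R_F(p)\le d|\V(F)|-d-1,
\end{align}
with equality exactly when every null vector is trivial on $F$. Likewise, $(\G,p)$ is bearing rigid exactly when $\rank R_\E(p)=dn-d-1$.

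\section{Generic Bearing Rigidity of Graphs}

This section fixes the configuration at which all ranks will be computed.

\begin{definition}[\textbf{Generic Bearing Rigidity \cite{ZSZTA}}]
We call $\G$ generically bearing rigid in $\R^d$ when some network $(\G,p)$ in $\R^d$ is bearing rigid.
\end{definition}

A configuration is \emph{generic} if its $dn$ coordinates are algebraically independent over $\mathbb{Q}$. Its points are then distinct. Almost all configurations are generic, because the others lie in the zero sets of countably many nonzero polynomials.

From now on $p$ is generic, and we write $r(F)=\rank R_F(p)$. Each minor of $R_F(q)$ is an integer polynomial in $q$, so it vanishes identically if it vanishes at $p$. Therefore
\begin{align}\label{eq_max}
\rank R_F(q)\le r(F)\quad\text{for all }q\in\R^{dn}.
\end{align}
In particular, $\G$ is generically bearing rigid if and only if $r(\E)=dn-d-1$.

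\section{Conditions for Generic Bearing Rigidity}

This section states the results, which are proved in Section~\ref{sec_proof}.

\begin{definition}[\textbf{Laman Graphs}]
We call $\G$ a Laman graph when $|\E|=2n-3$ and $|F|\le2|\V(F)|-3$ for every nonempty $F\subseteq\E$.
\end{definition}

The main result is the following.

\begin{theorem}[\textbf{Rigidity of Laman Graphs \cite[Thm~1]{ZSZTA}}]\label{thm_main}
For every $d\ge2$, every Laman graph $\G$ is generically bearing rigid in $\R^d$. In fact, $(\G,p)$ is bearing rigid for every generic $p$, and so for almost all $p$.
\end{theorem}

The two companion results of \cite{ZSZTA} follow from it.

\begin{corollary}\label{cor_span}
If $\G$ has a Laman subgraph on all $n$ vertices, then $\G$ is generically bearing rigid in $\R^d$ for every $d\ge2$. For $d=2$ the converse holds as well.
\end{corollary}

For $d=3$ the converse fails, as the four-cycle shows \cite{ZSZTA}. The lemmas behind Theorem~\ref{thm_main} also give the known exact condition in every dimension.

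\begin{theorem}[\textbf{Generic Rank, cf.\ \cite{LY,Whiteley,Tanigawa}}]\label{thm_rank}
For $d\ge2$ and any graph $\G$ with at least one edge,
\begin{align*}
r(\E)=\min\sum_{k=1}^m\big(d|\V(F_k)|-d-1\big),
\end{align*}
where the minimum is over all partitions of $\E$ into nonempty sets $F_1,\dots,F_m$. Thus $\G$ is generically bearing rigid in $\R^d$ exactly when this minimum is $dn-d-1$.
\end{theorem}

\section{Proof of the Main Results}\label{sec_proof}

Two lemmas are needed. The first is a general fact of linear algebra.

\begin{lemma}\label{lem_pencil}
Let $A,B$ be real matrices of the same size with $\rank(A+tB)\le\rank A$ for all $t\in\R$. If $Ax=0$, then $Bx\in\Range(A)$.
\end{lemma}
\begin{proof}
Let $Ay_1,\dots,Ay_s$ be a basis of $\Range(A)$. For $t\ne0$ we have $Bx=(A+tB)(x/t)$, so the $s+1$ vectors
\begin{align*}
(A+tB)y_1,\ \dots,\ (A+tB)y_s,\ Bx
\end{align*}
lie in $\Range(A+tB)$ and are linearly dependent. By continuity of minors they are also dependent at $t=0$, which is the claim.
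\end{proof}

\begin{lemma}[\textbf{Rigid or Split}]\label{lem_split}
Let $p$ be generic and let $F\subseteq\E$ be nonempty. Then at least one of the following holds:
\begin{itemize}
\item[(a)] $r(F)=d|\V(F)|-d-1$;
\item[(b)] $r(F)=r(F_1)+r(F_2)$ for some partition of $F$ into nonempty sets $F_1,F_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $x\in\Null(R_F(p))$ has \emph{stretch factors} $\lambda_e\in\R$, defined by $x_e=\lambda_ep_e$ for $e\in F$.

\emph{Case 1: For every null vector, the factors are all equal.} The graph $(\V(F),F)$ is connected, since otherwise the vector equal to $p$ on one component and to $0$ elsewhere would be a null vector with factors $1$ and $0$. If a null vector $x$ has common factor $\lambda$, then $x_i-\lambda p_i$ agrees at the two ends of each edge of $F$, and hence is constant on $\V(F)$. So equality holds in \eqref{eq_upper}, which is (a).

\emph{Case 2: Some null vector $x$ has unequal factors.} Let $W=\Range(R_F(p))$, and let $\Lambda$ be the linear map that multiplies block $e$ by $\lambda_e$ for each $e\in F$. For every $q\in\R^{dn}$,
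\begin{align}\label{eq_key}
\Lambda R_F(p)\,q=(x_e\wedge q_e)_{e\in F}=-R_F(q)\,x.
\end{align}
Since $R_F(p)+tR_F(q)=R_F(p+tq)$, inequality \eqref{eq_max} and Lemma~\ref{lem_pencil} show that the right-hand side lies in $W$. Hence $\Lambda W\subseteq W$.

Let $\mu$ be one of the factors. Put $F_1=\{e\in F:\lambda_e=\mu\}$ and $F_2=F\setminus F_1$, both of which are nonempty. Choose a polynomial $f$ equal to $1$ at $\mu$ and to $0$ at the other factors. Then $f(\Lambda)$ and $I-f(\Lambda)$ are the coordinate projections onto the blocks of $F_1$ and of $F_2$. Both map $W$ into itself, so $W$ is the direct sum of its two projections. These are the ranges of $R_{F_1}(p)$ and $R_{F_2}(p)$, which gives (b).
\end{proof}

It remains to count edges.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_main}}]
We show by induction on $|F|$ that every nonempty $F\subseteq\E$ satisfies
\begin{align}\label{eq_count}
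r(F)\ge\tfrac d2\,(|F|+1)-1.
\end{align}
Apply Lemma~\ref{lem_split}. If (a) holds, as it must when $|F|=1$, then \eqref{eq_count} is just the Laman inequality $|\V(F)|-1\ge(|F|+1)/2$. If (b) holds, the induction hypothesis and $d\ge2$ give
\begin{align*}
r(F)\ge\tfrac d2\,(|F|+2)-2\ge\tfrac d2\,(|F|+1)-1.
\end{align*}
For $F=\E$ we have $|F|+1=2n-2$, so \eqref{eq_count} reads $r(\E)\ge dn-d-1$. Equality holds by \eqref{eq_upper}, and $(\G,p)$ is bearing rigid.
\end{proof}

\begin{remark}
Let $d=2$ and let $J$ be the rotation by a right angle. Then $p_e\wedge x_e=0$ if and only if $p_e^TJx_e=0$, which is the infinitesimal distance constraint on the velocities $Jx_i$. So $R_\E(p)$ has the same rank as the distance rigidity matrix. The argument above therefore also proves the hard direction of the theorem of Pollaczek-Geiringer and Laman.
\end{remark}

The other two statements follow quickly.

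\begin{proof}[\textbf{Proof of Corollary~\ref{cor_span}}]
Extra edges cannot enlarge the null space, so the first claim follows from Theorem~\ref{thm_main}. For $d=2$, each edge contributes a single scalar equation. If $r(\E)=2n-3$, choose $2n-3$ edges whose equations are independent. Every nonempty subset $F$ of them has $|F|=r(F)\le2|\V(F)|-3$ by \eqref{eq_upper}, so they form a Laman graph on $\V$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm_rank}}]
Every partition satisfies $r(\E)\le\sum_kr(F_k)$, so by \eqref{eq_upper} the rank is at most the minimum. Conversely, start from $\E$ and split parts as in Lemma~\ref{lem_split}(b) for as long as possible. The final parts satisfy (a), and their ranks add up to $r(\E)$.
\end{proof}

\section{Discussion}

We close by comparing the proof with earlier ones, counting the results on which each depends.

A Henneberg proof, whether in $\R^d$ \cite{ZSZTA} or in the plane \cite[Sec~3.1]{CJJT}, must show that a vertex of degree three can be replaced by an edge without violating the Laman condition. The concise version in \cite{CJJT} gets this from Edmonds' theorem, by which the sparse edge sets form a matroid. Such a proof must also show that both operations preserve rigidity. For edge splitting this is done with a collinear special position, or by the recent algebraic argument of \cite{HW}. The proofs by trees need Nash-Williams' theorem or a related decomposition theorem, and must then produce a nondegenerate configuration from prescribed edge directions \cite[Sec~3.1]{CJJT}, \cite{Tay}. The proofs in \cite{LY,Tanigawa} are the closest to ours in outline, since they also partition the edges into rigid pieces. They obtain the partition from Lov\'asz's theorem, which needs its own notion of general position and its own inductive proof; see \cite[Sec~5]{RW} and \cite[App~A]{ADT}.

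In the present proof, Lemma~\ref{lem_pencil} and identity \eqref{eq_key} do the work of all these steps. No new edge is ever introduced, no special configuration is constructed, and nothing is used about Laman graphs beyond their definition.

The argument also shows why bearings behave well in every dimension. A bearing constraint leaves the relative velocity $x_e$ a single degree of freedom, so a motion acts on each edge by a scalar, and this is what \eqref{eq_key} requires. A distance constraint leaves $d-1$ degrees of freedom. The argument therefore applies to distances in the plane, but does not carry over to distances when $d\ge3$.

\begin{thebibliography}{99}

\bibitem{ZZ}
S.~Zhao and D.~Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~1255--1268, 2016.

\bibitem{ZSZTA}
S.~Zhao, Z.~Sun, D.~Zelazo, M.-H. Trinh, and H.-S. Ahn, ``Laman graphs are generically bearing rigid in arbitrary dimensions,'' arXiv:1703.04035, 2017.

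\bibitem{PG}
H.~Pollaczek-Geiringer, ``\"Uber die Gliederung ebener Fachwerke,'' \emph{Z. Angew. Math. Mech.}, vol.~7, pp.~58--72, 1927.

\bibitem{Laman}
G.~Laman, ``On graphs and rigidity of plane skeletal structures,'' \emph{J. Engrg. Math.}, vol.~4, pp.~331--340, 1970.

\bibitem{CJJT}
J.~Cruickshank, B.~Jackson, T.~Jord\'an, and S.~Tanigawa, ``Rigidity of graphs and frameworks: A matroid theoretic approach,'' in \emph{Surveys in Combinatorics 2026}, pp.~189--230, Cambridge Univ. Press, 2026; arXiv:2508.11636.

\bibitem{Tay}
T.-S. Tay, ``A new proof of Laman's theorem,'' \emph{Graphs Combin.}, vol.~9, pp.~365--370, 1993.

\bibitem{Whiteley}
W.~Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol.~197, pp.~171--311, AMS, 1996.

\bibitem{Tanigawa}
S.~Tanigawa, ``Generic rigidity matroids with Dilworth truncations,'' arXiv:1010.5699, 2010.

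\bibitem{LY}
L.~Lov\'asz and Y.~Yemini, ``On generic rigidity in the plane,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, pp.~91--98, 1982.

\bibitem{Lovasz}
L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, pp.~45--86, Academic Press, 1977.

\bibitem{RW}
O.~E. Raz and A.~Wigderson, ``Subspace arrangements, graph rigidity and derandomization through submodular optimization,'' arXiv:1901.09423, 2019.

\bibitem{Flanders}
H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, pp.~10--16, 1962.

\bibitem{Connelly}
R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, pp.~549--563, 2005.

\bibitem{HW}
A.~Heaton and M.~Winter, ``An algebraic proof of 1-extension,'' arXiv:2610.31212, 2026.

\bibitem{ADT}
D.~Antolini, S.~Dewar, and S.~Tanigawa, ``Dilworth truncations and Hadamard products of linear spaces,'' arXiv:2508.04798, 2025.

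\end{thebibliography}

\end{document}
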